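# Perturbing Intermediate Results Is Universal for Differentially Private Learning on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to polynomial factors in the sample size, what two parties can learn from vertically partitioned data under differential privacy (DP) without cryptography. Every $(\epsilon,\delta)$-DP protocol on $n$ i.i.d. records with $\delta\ll1/n$, however interactive, can be simulated by repeating one step. One party sends a noisy bit for each fresh record, and the other publishes a private summary of these bits joined with its own data. The model is therefore equivalent to a *one-sided* statistical query model. We deduce that, for a known feature distribution, a class closed under negation is agnostically learnable with polynomially many records exactly when it is approximated by a short sum of products in which one party's factor is never trained. In particular, agnostic learning of linear classifiers to inverse-polynomial excess error needs exponentially many records, whereas a trusted curator needs polynomially many. The query characterization fails for three parties.

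## 1 Introduction

In vertical federated learning (VFL), organizations hold different attributes of the same individuals and train a model together. They exchange intermediate results (IR), which are usually protected by homomorphic encryption or secure computation. Wang et al. [1] proposed to protect them by noise alone. In their HDP-VFL algorithm, each party perturbs one scalar per record, and the receiver combines these scalars with its own raw features. They argued that generalized linear models can be trained in this way at negligible cost.

This proposal raises two basic questions. For which learning problems can noise replace cryptography? When IR perturbation fails, can a cleverer protocol succeed? A general protocol may reuse records for arbitrarily many rounds, and each message may depend on all of the sender's records. For the local model of DP, the corresponding questions were answered by its equivalence with statistical queries [2]. We know of no such theorem for VFL.

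This paper makes three contributions. First, we prove that IR perturbation is universal: it simulates every two-party DP protocol with polynomial overhead (Theorem 2 and Corollary 1). The main tool is a hybrid inequality that loses nothing with the number of rounds. Second, we identify the quantity that governs agnostic learning (Theorem 3) and derive exponential lower bounds for linear classifiers (Theorem 4). Third, we determine the scope of the simulation. It extends to the secret weights of HDP-VFL (Theorem 5), and it does not extend to three parties (Theorem 6).

## 2 Related Works

**Differentially private VFL:** The setting goes back to Dwork and Nissim [3]. Minimax rates are known for particular estimation problems under componentwise local privacy [4]. Auddy, Cai and Chakraborty [5] recently obtained rates for linear regression, with lower bounds for protocols that exchange two messages per fresh block of records. Our bounds are only polynomially tight, but they cover all tasks and all protocols.

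**Two-party DP:** McGregor et al. [6] proved that inner products require error $\tilde\Omega(\sqrt n)$. Sufficiently better accuracy implies key agreement [7] or oblivious transfer [8]. The general lower-bound method of [6], used recently in [9], compares $\epsilon n$ with the information cost of a task. It cannot give superpolynomial bounds for a learning problem that is solved non-privately by exchanging polynomially many records.

**Statistical queries (SQ):** Our theorem is modeled on the equivalence between local DP and Kearns's SQ model [10], due to Kasiviswanathan et al. [2]. From their proof we take the use of likelihood ratios against a default input. Our multiplicative-weights loop follows [11, 12]. The duality between agnostic learning and $L^1$ approximation comes from [13], and the reduction from parities to halfspaces from [14].

**Hybrid inequalities:** When each sample belongs to a different player, the transcript probability factors over samples. Jayram [15] and Braverman et al. [16] used this to bound the effect of changing all samples by the effects of single changes. In VFL both players hold part of every sample, so Lemma 2 needs a different argument. Lemma 5 is a minimax step in the style of the dense model theorem [17].

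## 3 Preliminaries

**Vertical Federated Learning.** A record is a pair $z=(a,b)$ in a finite set $\mathcal Z=\mathcal A\times\mathcal B$. Let $d\ge1$ be an integer with $|\mathcal Z|\le2^d$. The **active party** holds $\mathbf a=(a_1,\dots,a_n)$, including any labels, and the **passive party** holds $\mathbf b=(b_1,\dots,b_n)$. The records are i.i.d. from an unknown distribution $P$. For a signed measure $M$ we write $M[u]=\sum_zM(z)u(z)$. Total variation distance is denoted by $\mathrm{TV}$.

A protocol $\Pi$ may use any number of rounds and unlimited computation, and it halts with probability one. Its transcript $t$ contains the messages and public coins. We write $\Pi(\mathbf z)$ for the law of $t$ on a fixed dataset, and $\Pi(P^n)$ for its law on random records. Each message depends on only one party's input, so
$$\Pi(\mathbf a,\mathbf b)(t)=f_t(\mathbf a)\,g_t(\mathbf b)\tag{1}$$
for nonnegative functions $f_t,g_t$. We treat transcripts as discrete. For real-valued messages, (1) is a density and sums over $t$ become integrals.

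A party's view consists of its input, its coins and $t$. Given its input and $t$, its coins are independent of the other input. They can therefore be ignored when views are compared.

**Definition 1 (Two-party DP [6]).** A protocol is $(\epsilon,\delta)$-DP if $\Pi(\mathbf z)(E)\le e^\epsilon\,\Pi(\mathbf z')(E)+\delta$ for every event $E$, whenever $\mathbf z$ and $\mathbf z'$ differ in one $a_i$ or in one $b_i$.

A *task* specifies a set of acceptable outputs for each $P$ in some family. Outputs are functions of the transcript unless stated otherwise.

**Lemma 1 (Net mechanism [18]).** Fix at most $2^L$ functions from a finite set $\mathcal U$ to $[-1,1]$, where $L\ge1$. There is an $(\epsilon,0)$-DP algorithm that, given $O\big((L\log|\mathcal U|+\log(1/\beta))/(\epsilon\eta^3)\big)$ or more items, estimates all their empirical averages within $\eta$ with probability at least $1-\beta$.

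## 4 One-Sided Queries

A **probe** is a function $h:\mathcal Z\to[-1,1]$ that depends only on the half held by one designated party, its sender. A **partner** of $h$ is a function $v:\mathcal Z\to[-1,1]$ that depends only on the other half.

**Definition 2 (One-sided query).** A one-sided query consists of one probe $h$ and a list $\mathcal V$ of partners. A valid answer with tolerance $\tau$ gives, for every $v\in\mathcal V$, a number within $\tau$ of $P[hv]$. A $(q,\tau,L)$-algorithm makes at most $q$ adaptive queries with $|\mathcal V|\le2^L$, and has no other access to $P$.

An algorithm with polynomial parameters may thus search exponentially many functions on either side, provided that the function on the other side is fixed.

### 4.1 Algorithms

Algorithm 1 answers a query by perturbing an IR.

> **Algorithm 1: IR perturbation**
>
> **Input:** a query $(h,\mathcal V)$, a budget $\epsilon_0\in(0,1]$, and a batch of unused records. Put $\kappa=\tanh(\epsilon_0/2)$.
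>
> 1. For each record in the batch, the sender transmits an independent bit $\mathrm{IR}_i\in\{\pm1\}$ with mean $\kappa h(z_i)$.
> 2. The receiver joins $\mathrm{IR}_i$ to its own half of record $i$. It runs the $\epsilon_0$-DP net mechanism for the functions $\mathrm{IR}\cdot v$, $v\in\mathcal V$.
> 3. The receiver publishes the estimates divided by $\kappa$.

Algorithm 2 uses such queries to build a public distribution $Q$ that a given protocol cannot tell apart from $P$. The probe distribution $\lambda_Q$, the cells $D$ and the partners $v_{D,h}$ are defined in Lemmas 3–5. They are determined by $\Pi$, $Q$ and $\sigma$, without access to $P$.

> **Algorithm 2: Simulation**
>
> **Input:** an $(\epsilon,\delta)$-DP protocol $\Pi$ on $n$ records, and $\gamma\in(0,1)$. Put
> $$W=4ne^{2\epsilon},\quad\sigma=\frac{\gamma}{4W},\quad\tau=\frac\sigma6,\quad T=\Big\lceil\frac{2d}{\tau^2}\Big\rceil,\quad k=\Big\lceil\frac4\sigma\ln\frac T\gamma\Big\rceil .$$
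>
> Start with $Q$ uniform on $\mathcal Z$, and repeat:
>
> 1. Draw $k$ independent probes from $\lambda_Q$.
> 2. Query each drawn $h$ with tolerance $\tau$ and the list $\{v_{D,h}: D\text{ is a cell far from }Q\}$.
> 3. If the answer for some pair $(h,v)$ exceeds $Q[hv]+2\tau$, replace $Q$ by the distribution proportional to $Qe^{\tau hv}$. Otherwise return $Q$.

### 4.2 Examples

**Logistic regression.** Let $a=(x^A,y)$ and $b=x^B$, with features in $[-1,1]$ and bounded partial scores $\theta^A,\theta^B$. The passive gradient is $P[\ell'(\theta^A+\theta^B,y)\,x^B]$. Round $\theta^A$ to a grid. Each indicator of a pair (grid point, label) is a probe, and the corresponding coordinates of $\ell'x^B$ are its partners. The active gradient is obtained by rounding $\theta^B$. Gradient descent is therefore a one-sided query algorithm.

**Comparison with SQ.** Suppose that the features are uniform bits and $y$ is an unknown parity of the $p$ passive features. One query with $h=y$ and $L=p$ identifies it, although SQ and local algorithms need exponential resources [2, 10]. In the other direction, one SQ decides whether $y$ equals $(-1)^{\langle x^A,x^B\rangle}$ or its negation. By Lindsey's lemma, the two cases differ by $O(2^{-p/2})$ on every product $hv$. The two query models are incomparable.

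## 5 Theoretical Analyses

Fix distributions $P,Q$ on $\mathcal Z$. For $S\subseteq[n]$, let $H_S$ be the experiment in which the records in $S$ are drawn from $P$, the others are drawn from $Q$, and $\Pi$ is run. Its transcript law is written $\Pi(P^SQ^{-S})$. Define

- $\Delta^A(S)$ as the distance in $\mathrm{TV}$ between the laws of $(\mathbf a,\mathbf b_{-S},t)$ under $H_S$ and $H_\emptyset$;
- $\Delta^B(S)$ as the same distance for $(\mathbf a_{-S},\mathbf b,t)$.

**Lemma 2 (Anchored hybrid inequality).** For every two-party protocol, private or not, and all $P,Q,S$,
$$\max\{\Delta^A(S),\Delta^B(S)\}\le\sum_{j\in S}\big(\Delta^A(\{j\})+\Delta^B(\{j\})\big).$$

The usual hybrid argument changes record $j$ while some other records already follow the unknown $P$. A simulator cannot sample those records. In Lemma 2, all other records follow the known $Q$ in every term. The two halves of a record may be arbitrarily correlated under both $P$ and $Q$.

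Proofs for Sections 5 and 6 are in Appendix B.

### 5.1 Privacy Guarantees

**Theorem 1 (Queries can be answered privately).** Let $\epsilon_0\in(0,1]$ and $\beta\in(0,1)$. Using Algorithm 1, any $(q,\tau,L)$-algorithm can be run as an $(\epsilon_0,0)$-DP protocol on
$$O\left(\frac{q\,(dL+\log(q/\beta))}{\epsilon_0^4\,\tau^3}\right)$$
records. All answers are valid with probability at least $1-\beta$. An honest party's privacy holds even if the other party deviates.

### 5.2 Utility Analyses

From now on, $\Pi$ is $(\epsilon,\delta)$-DP and $W=4ne^{2\epsilon}$. For a probe $h$, put $\|M\|_h=\max_vM[hv]$, where $v$ ranges over all partners.

**Lemma 3 (Probes control the views).** For every $Q$ there is a distribution $\lambda_Q$ on probes with the following property. Writing $N_Q(M)=\mathbb E_{h\sim\lambda_Q}\|M\|_h$, we have for all $P$ and $S$
$$\max\{\Delta^A(S),\Delta^B(S)\}\le W\,N_Q(P-Q)+8n\delta .$$

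The seminorm $N_Q$ maximizes over doubly exponentially many sign patterns, which is too many to query. The next two lemmas shorten the list.

**Lemma 4 (Cells).** Let $\sigma\in(0,1)$ and $m=\lceil4nd/\sigma^2\rceil$. The distributions on $\mathcal Z$ are covered by at most $2^{dm}$ compact convex sets, called cells, such that for $P,P'$ in a common cell and all $Q,S$,
$$\mathrm{TV}\big(\Pi(P^SQ^{-S}),\Pi(P'^SQ^{-S})\big)\le W\sigma+4n\delta .$$

Call a cell $D$ **far from** $Q$ if $N_Q(P'-Q)>\sigma$ for every $P'\in D$.

**Lemma 5 (One partner per cell).** If $D$ is far from $Q$, each probe $h$ can be assigned a partner $v_{D,h}$ so that $\mathbb E_{h\sim\lambda_Q}(P'-Q)[hv_{D,h}]>\sigma$ for every $P'\in D$.

**Theorem 2 (Universality).** Let $\gamma\in(0,1)$, $\delta\le\gamma/(24n)$ and $s=W/\gamma$. Algorithm 2 is a $(q,\tau,L)$-algorithm with
$$q=O(ds^3\log(ds)),\qquad1/\tau=24s,\qquad L=O(nd^2s^2).$$
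For every $P$ and any valid answers, with probability at least $1-\gamma$ it returns a distribution $Q$ such that
$$\mathrm{TV}\big(\Pi(P^SQ^{-S}),\Pi(Q^n)\big)\le\gamma\quad\text{for all }S\subseteq[n].$$
In particular, $\mathrm{TV}(\Pi(P^n),\Pi(Q^n))\le\gamma$.

**Corollary 1 (Characterization).** Suppose an $(\epsilon,\delta)$-DP protocol solves a task with probability $1-\beta$ from $n$ records, where $\delta\le\gamma/(24n)$. Then:

1. A one-sided query algorithm with $q,1/\tau,L\le\mathrm{poly}(n,d,e^\epsilon,1/\gamma)$ solves it with probability at least $1-\beta-2\gamma$.
2. For any $\epsilon_0\in(0,1]$, an $(\epsilon_0,0)$-DP protocol that touches the data only through Algorithm 1 solves it with probability at least $1-\beta-3\gamma$, from $\mathrm{poly}(n,d,e^\epsilon,1/\gamma,1/\epsilon_0)$ records.

Theorem 1 is the converse of the first statement. Hence reusing records, interacting for superpolynomially many rounds, and allowing a small $\delta$ save at most polynomial factors.

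## 6 Consequences

This section answers three questions. (**Q1**) Which model classes can be trained? (**Q2**) Is the cost of avoiding cryptography always small for linear models? (**Q3**) Does it help to keep the weights secret?

### 6.1 Trainable Model Classes

Let $a=(x^A,y)$ with $y\in\{\pm1\}$, and let $b=x^B$. The features $x=(x^A,x^B)$ follow a known, arbitrary distribution $\mu$. Let $\mathcal C$ be a class of $\pm1$-valued classifiers that is closed under negation. A protocol **$\alpha$-learns** $\mathcal C$ if, for every $P$ with feature marginal $\mu$, it outputs a classifier $\hat c$ with
$$\mathbb E\,\mathrm{err}_P(\hat c)\le\min_{c\in\mathcal C}\mathrm{err}_P(c)+\alpha .$$
The output need not belong to $\mathcal C$.

**Definition 3 (Frozen width).** Let $\mathrm{fw}_\mu(\mathcal C,\alpha)$ be the least $r$ for which there are probes $h_1,\dots,h_r$ on the feature space such that every $c\in\mathcal C$ has partners $v_{c,1},\dots,v_{c,r}$ with
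$$\mathbb E_\mu\Big|c-\sum_{i=1}^rh_iv_{c,i}\Big|\le\alpha .$$

In each product, one party's factor is fixed for the whole class and only the other is trained. Different products may freeze different parties.

**Theorem 3 (Agnostic learning).** Let $\alpha\in(0,1)$.

1. If an $(\epsilon,\delta)$-DP protocol $\alpha$-learns $\mathcal C$ from $n$ records and $\delta\le\alpha/(32n)$, then
$$\mathrm{fw}_\mu(\mathcal C,4\alpha)\le\big\lceil512\,n^2e^{4\epsilon}\alpha^{-2}\ln(2|\mathcal C|)\big\rceil .$$
2. Let $r=\mathrm{fw}_\mu(\mathcal C,\alpha/4)$ and $\epsilon\le1$. An $(\epsilon,0)$-DP protocol with two rounds of simultaneous messages $\alpha$-learns $\mathcal C$ from $O\big(r^4(d\log|\mathcal C|+\log(r/\alpha))/(\epsilon^4\alpha^3)\big)$ records.

A trusted curator needs only $\mathrm{poly}(\log|\mathcal C|,1/\alpha,1/\epsilon)$ records [2]. The frozen width thus measures the price of vertical partitioning.

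### 6.2 Linear Classifiers

**Theorem 4 (Exponential cost).** Let each party hold $p$ features, with $\mu$ uniform on $\{\pm1\}^p\times\{\pm1\}^p$. Let $\Pi$ be $(\epsilon,\delta)$-DP with $\delta\le\alpha/(32n)$.

1. If $\Pi$ learns parities with $\alpha=1/4$, even from noiseless labels, then $n=\Omega(e^{-2\epsilon}2^{p/2})$.
2. If $\Pi$ $\alpha$-learns linear classifiers, then every integer $1\le k\le p$ with $\alpha\le1/(10\sqrt k)$ satisfies
$$4ne^{2\epsilon}+2p+2\ \ge\ \frac1{4\sqrt k}\binom pk^{1/2}.$$
This also holds if the output is a linear classifier whose weights each party computes from its own view and keeps secret.

At constant $\epsilon$, linear classification therefore needs $p^{\Omega(1/\alpha^2)}$ records for fixed small $\alpha$, and $2^{\Omega(p)}$ records for $\alpha=1/(10\sqrt p)$. A curator needs polynomially many, since $\log|\mathcal C|=O(p^2)$. These bounds concern classification error, and do not apply to the convex losses of [1].

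The exponent is nearly optimal. Every halfspace is $\alpha$-close in $L^1(\mu)$ to a polynomial of degree $O(\alpha^{-2}\log^2(1/\alpha))$ [19]. The Fourier coefficients of this polynomial are at most $2$ in absolute value, so Theorem 3 gives a protocol with $p^{\tilde O(1/\alpha^2)}$ records.

### 6.3 Secret Weights

In HDP-VFL, each party ends with weights computed from its own view. Such weights satisfy joint DP but cannot be published. Their advantage is at most polynomial when the two halves of the model meet through a narrow interface.

**Theorem 5 (Joint DP).** Let $\Pi$ be $(\epsilon,\delta)$-DP with $\delta\le\gamma/(24(n+1))$. Let the parties compute $w^A$ and $w^B$ from their respective views. Suppose that the loss has the form
$$\ell(w^A,w^B;z)=\sum_{i=1}^r\ell_i^A(w^A,a)\,\ell_i^B(w^B,b),\qquad|\ell_i^A|,|\ell_i^B|\le1 .$$
Then a one-sided query algorithm with parameters $\mathrm{poly}(n,d,e^\epsilon,1/\gamma)$ finds, with probability at least $1-\gamma$, a distribution $Q$ with the following property. The weights obtained by running $\Pi$ on synthetic records from $Q$ have expected risk under $P$ within $16r\gamma$ of that of the secret weights.

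The new weights can be published. A bounded Lipschitz generalized linear loss with bounded scores has the required form up to scaling and an error $O(1/r)$: round $\theta^B$ to $r$ values.

## 7 Conclusions

For two parties and i.i.d. records, per-record perturbation followed by private aggregation captures all of information-theoretic DP, up to polynomial factors. One-sided queries describe the tasks on which noise can replace cryptography, and agnostic linear classification is not among them. The polynomial overhead of the simulation is large, and the simulation is not computationally efficient. The optimal overhead and the right characterization for three or more parties remain open.

## Broader Impact

The lower bounds identify tasks for which redesigning a noise-only protocol cannot help. Such tasks call for secure computation or a trusted party. Our guarantees assume aligned records and do not cover the privacy of entity resolution.

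## Appendix A: Standard Facts

**Minimax (Sion).** If $D$ is compact and convex, $U$ is convex, both are finite-dimensional, and $F$ is affine in each argument, then $\min_D\sup_UF=\sup_U\min_DF$.

**Bounded differences (McDiarmid).** If changing one of $m$ independent arguments changes $F$ by at most $\eta$, then $\Pr[F>\mathbb EF+x]\le\exp(-2x^2/(m\eta^2))$.

**Hoeffding's lemma.** If $|u|\le1$, then $\ln Q[e^{\tau u}]\le\tau Q[u]+\tau^2/2$.

## Appendix B: Proofs of Results in the Main Text

### B.1 Proof of Lemma 2 [Anchored hybrid inequality]

Fix $S$. For $R\in\{P,Q\}$ define
$$G_R(\mathbf a_S,\mathbf b_{-S},t)=\sum_{\mathbf b_S}R^S(\mathbf a_S,\mathbf b_S)\,g_t(\mathbf b),\qquad\xi_S=\Big(1-\frac{G_P}{G_Q}\Big)_+,$$
with $\xi_S=0$ where $G_Q=0$. The function $\xi_S$ takes values in $[0,1]$ and **does not depend on $\mathbf a_{-S}$**.

Suppose that the records in $S$ are i.i.d. from $R$, and that the other records independently have some joint law $\nu$. By (1), the triple $(\mathbf a,\mathbf b_{-S},t)$ has probability $\nu(\mathbf z_{-S})f_t(\mathbf a)G_R$. The distance between the cases $R=P$ and $R=Q$ is therefore
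$$\sum\nu(\mathbf z_{-S})\,f_t(\mathbf a)\,(G_Q-G_P)_+=\mathbb E[\xi_S],\tag{2}$$
where the expectation is taken in the case $R=Q$. In particular, $\Delta^A(S)=\mathbb E_{H_\emptyset}\xi_S$.

Now let $j\notin S$, and consider the triple $(\mathbf a,\mathbf b_{-(S\cup\{j\})},t)$.

- Its laws under $H_{S\cup\{j\}}$ and $H_{\{j\}}$ are within $\mathbb E_{H_{\{j\}}}\xi_S$. This is (2) with record $j$ drawn from $P$, after discarding $b_j$.
- Its laws under $H_{\{j\}}$ and $H_\emptyset$ are within $\Delta^A(\{j\})$, after discarding $\mathbf b_S$.

Since $\xi_S$ is a $[0,1]$-valued function of $(\mathbf a_{-j},\mathbf b,t)$,
$$\mathbb E_{H_{\{j\}}}\xi_S\le\mathbb E_{H_\emptyset}\xi_S+\Delta^B(\{j\}).$$
Combining these bounds gives
$$\Delta^A(S\cup\{j\})\le\Delta^A(S)+\Delta^A(\{j\})+\Delta^B(\{j\}).$$
Induction from $\Delta^A(\emptyset)=0$ proves the bound on $\Delta^A$. The bound on $\Delta^B$ is symmetric. ∎

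### B.2 Proof of Theorem 1 [Privacy guarantees]

Use a new batch for each query. The sender's half of a record enters only one bit, whose likelihood ratio is at most $(1+\kappa)/(1-\kappa)=e^{\epsilon_0}$. The receiver's half enters only one run of an $\epsilon_0$-DP mechanism. Both statements hold for every value of the earlier messages. This proves privacy, also against a deviating party.

The variable $\mathrm{IR}_i\,v(z_i)$ has mean $\kappa P[hv]$, and $\kappa\ge\epsilon_0/3$. Take batches of size $C(dL+\log(q/\beta))/(\epsilon_0^4\tau^3)$ for a large constant $C$. By Hoeffding's inequality and a union bound, all empirical averages in a batch are within $\kappa\tau/2$ of their means, except with probability $\beta/(2q)$. By Lemma 1 with $|\mathcal U|\le2^{d+1}$, the mechanism adds error at most $\kappa\tau/2$, except with the same probability. A union bound over the queries finishes the proof. ∎

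### B.3 Proof of Lemma 3 [Probes control the views]

Put $K=2e^\epsilon$, so that $W=nK^2$. Fix a default record $(a^0,b^0)$. A *context* $\zeta=(j,\mathbf z_{-j})$ fixes all records but the $j$th. Let $\Pi_\zeta(a,b)$ be the transcript law when that record is $(a,b)$. Suppressing the context, write $\Pi_\zeta(a,b)(t)=f_t(a)g_t(b)$.

Let $\pi_\zeta=\Pi_\zeta(a^0,b^0)$. For $t$ with $\pi_\zeta(t)>0$, define the probes
$$\phi_{\zeta,t}(a)=\min\Big\{1,\frac{f_t(a)}{Kf_t(a^0)}\Big\},\qquad\psi_{\zeta,t}(b)=\min\Big\{1,\frac{g_t(b)}{Kg_t(b^0)}\Big\}.$$
Put $\tilde\Pi_\zeta(a,b)(t)=K^2\pi_\zeta(t)\phi_{\zeta,t}(a)\psi_{\zeta,t}(b)$, taken to be zero if $\pi_\zeta(t)=0$. We claim that
$$\tilde\Pi_\zeta(z)\le\Pi_\zeta(z),\qquad\sum_t\big(\Pi_\zeta(z)(t)-\tilde\Pi_\zeta(z)(t)\big)\le4\delta.\tag{3}$$

Indeed, $\tilde\Pi_\zeta(a,b)(t)=\min\{f_t(a),Kf_t(a^0)\}\cdot\min\{g_t(b),Kg_t(b^0)\}$, which gives the first inequality. It is strict only on
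$$E=\{t:\Pi_\zeta(a,b)(t)>K\,\Pi_\zeta(a^0,b)(t)\}$$
or on the analogous set for $b^0$. By DP,
$$\Pi_\zeta(a,b)(E)\le e^\epsilon\Pi_\zeta(a^0,b)(E)+\delta\le\tfrac12\Pi_\zeta(a,b)(E)+\delta .$$
Each of the two sets thus has probability at most $2\delta$, which proves (3).

Define $\lambda_Q$ as follows. Draw $j$ uniformly, then $\mathbf z_{-j}\sim Q^{n-1}$, then $t\sim\pi_\zeta$. Output $\phi_{\zeta,t}$ or $\psi_{\zeta,t}$ with equal probability.

Let $M=P-Q$. For an active probe, $\|M\|_\phi=\sum_b|\sum_aM(a,b)\phi(a)|$. Using (3), $\sum_z|M(z)|\le2$ and $0\le\psi_{\zeta,t}\le1$,
$$\Delta^B(\{j\})=\mathbb E_{\mathbf z_{-j}}\frac12\sum_{t,b}\Big|\sum_aM(a,b)\,\Pi_\zeta(a,b)(t)\Big|\le\frac{K^2}2\,\mathbb E_{\mathbf z_{-j}}\mathbb E_{t\sim\pi_\zeta}\|M\|_{\phi_{\zeta,t}}+4\delta .$$
The same bound holds for $\Delta^A(\{j\})$ with $\psi$ in place of $\phi$. These $2n$ bounds sum to $WN_Q(M)+8n\delta$. Apply Lemma 2. ∎

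### B.4 Proof of Lemma 4 [Cells]

With the notation of B.3, define the seminorm
$$|M|_\Pi=\max_\zeta\ \mathbb E_{t\sim\pi_\zeta}\big|M[\phi_{\zeta,t}\psi_{\zeta,t}]\big| .$$
For each empirical distribution $\hat P$ of $m$ records, take the cell $\{P':|P'-\hat P|_\Pi\le\sigma\}$. There are at most $2^{dm}$ such sets, and they are compact and convex.

To see that they cover a given $P$, draw the $m$ records from $P$. For fixed $\zeta$, the quantity $\mathbb E_t|(\hat P-P)[\phi_{\zeta,t}\psi_{\zeta,t}]|$ has mean at most $1/(2\sqrt m)$. Changing one record changes it by at most $1/m$. It therefore exceeds its mean by more than $\sqrt{nd/m}$ with probability at most $e^{-2nd}$. There are at most $n2^{d(n-1)}<e^{2nd}$ contexts. Hence some $\hat P$ satisfies $|P-\hat P|_\Pi\le2\sqrt{nd/m}\le\sigma$.

If $P$ and $P'$ share a cell, then $|P-P'|_\Pi\le2\sigma$. By (3), in any context, changing the law of one record from $P$ to $P'$ moves the transcript law by at most $\frac{K^2}2\cdot2\sigma+4\delta$. Average over the context and change the records in $S$ one at a time. ∎

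### B.5 Proof of Lemma 5 [One partner per cell]

Let $U\subset\mathbb R^{\mathcal Z}$ consist of the functions $\mathbb E_{h\sim\lambda_Q}[hv_h]$, over all assignments of a partner $v_h$ to each probe $h$. The set $U$ is convex, and $N_Q(M)=\sup_{u\in U}M[u]$. Since $D$ is compact and $N_Q$ is continuous, minimax gives
$$\sup_{u\in U}\min_{P'\in D}(P'-Q)[u]=\min_{P'\in D}N_Q(P'-Q)>\sigma .$$
Take the assignment that defines any $u$ whose inner minimum exceeds $\sigma$. ∎

### B.6 Proofs of Theorem 2 and Corollary 1 [Universality]

*Termination.* If an update uses $u=hv$, validity of the answer implies $(P-Q)[u]>\tau$. By Hoeffding's lemma, $\mathrm{KL}(P\|Q)$ then decreases by
$$\tau P[u]-\ln Q[e^{\tau u}]\ge\tau(P-Q)[u]-\tau^2/2>\tau^2/2 .$$
The divergence is nonnegative and initially at most $d$. There are thus fewer than $T$ updates and at most $T$ iterations. So $q=Tk$ and $L=dm$, which gives the stated bounds.

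*Correctness.* Fix a cell $D$ containing $P$, and consider an iteration in which $D$ is far from $Q$. For $h\sim\lambda_Q$, the variable $X=(P-Q)[hv_{D,h}]$ is at most $2$, and its mean exceeds $\sigma$ by Lemma 5. Hence $\Pr[X>\sigma/2]\ge\sigma/4$. Since $\sigma/2=3\tau$, such a probe forces an update under every valid answer. The algorithm therefore returns in this iteration with conditional probability at most $(1-\sigma/4)^k\le\gamma/T$.

With probability at least $1-\gamma$, then, $D$ is not far from the returned $Q$. Choose $P'\in D$ with $N_Q(P'-Q)\le\sigma$. Apply Lemma 4 to $P,P'$ and Lemma 3 to $P',Q$. For every $S$,
$$\mathrm{TV}\big(\Pi(P^SQ^{-S}),\Pi(Q^n)\big)\le(W\sigma+4n\delta)+(W\sigma+8n\delta)\le\gamma .$$

For Corollary 1, draw $n$ synthetic records from $Q$, run $\Pi$ on them, and return its output. This loses at most $2\gamma$ in success probability. Answering the queries by Theorem 1 with failure probability $\gamma$ gives the second statement. ∎

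### B.7 Proof of Theorem 3 [Agnostic learning]

*Part 1.* Write $\langle\rho,c\rangle=\mathbb E_\mu[\rho c]$. For a function $\rho$ of the features with values in $[-1,1]$, let $P_\rho(x,y)=\mu(x)(1+y\rho(x))/2$. Put $Q=P_0$. The error of a classifier $c$ under $P_\rho$ is $(1-\langle\rho,c\rangle)/2$.

Fix $c\in\mathcal C$. Compare the learner with $c$ under $P_\rho$ and with $-c$ under $P_{-\rho}$, and add the two guarantees:
$$2\langle\rho,c\rangle-4\alpha\le\mathbb E_{P_\rho}\langle\rho,\hat c\rangle-\mathbb E_{P_{-\rho}}\langle\rho,\hat c\rangle\le2\,\mathrm{TV}\big(\Pi(P_\rho^n),\Pi(P_{-\rho}^n)\big).$$
Since $P_{-\rho}-Q=-(P_\rho-Q)$, two applications of Lemma 3 give
$$\langle\rho,c\rangle-2W\,N_Q(P_\rho-Q)\le2\alpha+16n\delta\le2.5\alpha.\tag{4}$$

For a function $\phi$ of the active half, put $\phi'(x^A)=(\phi(x^A,1)-\phi(x^A,-1))/2$. For a function $\psi$ of the passive half, put $\psi'=\psi$. Then
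$$(P_\rho-Q)[hv]=\langle\rho,h'v'\rangle,\tag{5}$$
and $h',v'$ are a probe and a partner on the feature space. Let $U'$ be the convex set of functions $\mathbb E_{h\sim\lambda_Q}[h'v_h']$. By (5), $N_Q(P_\rho-Q)=\sup_{u\in U'}\langle\rho,u\rangle$. Minimax and (4) yield
$$\inf_{u\in U'}\mathbb E_\mu|c-2Wu|=\max_\rho\inf_{u\in U'}\langle\rho,c-2Wu\rangle\le2.5\alpha .$$
So each $c$ has an assignment $v_{c,h}$ for which $2W\,\mathbb E_h[h'v'_{c,h}]$ is $3\alpha$-close to $c$ in $L^1(\mu)$. The distribution $\lambda_Q$ is the same for all $c$.

Draw $r=\lceil32W^2\alpha^{-2}\ln(2|\mathcal C|)\rceil$ independent probes $h_i\sim\lambda_Q$. For fixed $c$, consider the $L^1(\mu)$ distance between $\frac{2W}r\sum_ih_i'v'_{c,h_i}$ and its expectation. This distance has mean at most $2W/\sqrt r\le\alpha/2$, and one probe changes it by at most $4W/r$. It exceeds $\alpha$ with probability at most
$$\exp\big(-r\alpha^2/(32W^2)\big)\le1/(2|\mathcal C|).$$
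Some draw therefore works for every $c$. Since $2W/r\le1$, this factor can be absorbed into the partners. Finally, $32W^2=512n^2e^{4\epsilon}$.

*Part 2.* Take the products $h_iv_{c,i}$ of Definition 3 and multiply the active factor of each by $y$. This gives $r$ non-adaptive one-sided queries with lists of size at most $|\mathcal C|$. With tolerance $\alpha/(4r)$, they estimate every $P[yc]$ within $\alpha/2$. The classifier with the largest estimate has excess error at most $\alpha/2$. Answer the queries in parallel by Theorem 1 with $\beta=\alpha/2$. ∎

### B.8 Proof of Theorem 4 [Exponential cost]

Let $I,J$ be independent and uniform in a family of $B$ subsets of $[p]$. Let $\rho=\chi_I(x^A)\chi_J(x^B)$, where $\chi_I$ is the parity on $I$. Take $P_\rho$ and $Q$ as in B.7.

By (5), $\|P_\rho-Q\|_h$ is at most the absolute Fourier coefficient of $h'$ at $I$ or at $J$, according to the sender. Parseval's identity gives $\mathbb E_{I,J}N_Q(P_\rho-Q)\le B^{-1/2}$. By Lemma 3, every function $F\in[0,1]$ of $I$, $J$ and the active party's view satisfies
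$$\mathbb E_{I,J}\mathbb E_{P_\rho}F\le\mathbb E_Q\mathbb E_{I,J}F+WB^{-1/2}+8n\delta.\tag{6}$$
We choose $F$ so that $\langle\rho,\hat c\rangle\le F$.

*Public output.* Take $F=|\langle\rho,\hat c\rangle|$. For each fixed view, Parseval gives $\mathbb E_{I,J}F\le1/B$.

*Secret weights, with $I\ne\emptyset$.* Order $\{\pm1\}^p$ by $\langle w^A,x^A\rangle$, breaking ties by a fixed rule. For each $x^B$, we have $\hat c(\cdot,x^B)=1-2\cdot\mathbf 1_E$ for an initial segment $E$. We may therefore take $F=2\max_E|\widehat{\mathbf 1_E}(I)|$, which is at most $1$.

We bound it by the Rademacher–Menshov argument. An initial segment is a disjoint union of at most $p+1$ dyadic intervals of the order. By Cauchy–Schwarz and Parseval,
$$\sum_I\max_E\widehat{\mathbf 1_E}(I)^2\le(p+1)\sum_{G\text{ dyadic}}\frac{|G|}{2^p}=(p+1)^2 .$$
Hence $\mathbb E_{I,J}F\le2(p+1)B^{-1/2}$ for each fixed view.

For part 1, use all subsets, so that $B=2^p$. The learner has expected correlation at least $1/2$ with $\rho$, and $8n\delta\le1/16$. Then (6) gives $W+1\ge\frac7{16}2^{p/2}$.

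For part 2, use the subsets of size $k$, so that $B=\binom pk$. Consider
$$c=\mathrm{sign}\Big(1+\sum_{i\in I}x_i^A+\sum_{j\in J}x_j^B\Big).$$
This is majority on $2k+1$ bits with one bit fixed. The even-degree Fourier coefficients of majority vanish, and its top coefficient has absolute value $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. So $c$ or $-c$ has at least this correlation with $\rho$, and (6) gives
$$\frac1{2\sqrt k}-2\alpha\le(W+2p+2)B^{-1/2}+\frac\alpha4 .$$
Since $\alpha\le1/(10\sqrt k)$, we obtain $W+2p+2\ge\sqrt B/(4\sqrt k)$. ∎

### B.9 Proof of Theorem 5 [Joint DP]

Define a protocol $\Pi^+$ on $n+1$ records. It runs $\Pi$ on the first $n$ and draws a public uniform $i\in[r]$. The parties then use fresh coins to announce signs with means $\ell_i^A(w^A,a_{n+1})/2$ and $\ell_i^B(w^B,b_{n+1})/2$.

Given the inputs and the earlier transcript, each pair of signs has probability between $1/16$ and $9/16$. Fix an event and two neighboring inputs, and let $\eta(t),\eta'(t)$ be the event's conditional probabilities given the earlier transcript $t$. Then $\eta\le\min\{1,9\eta'\}$. Applying the privacy of $\Pi$ to the $[0,1]$-valued function $\min\{1,9\eta'\}$ shows that $\Pi^+$ is $(\epsilon+\ln9,\delta)$-DP.

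Apply Theorem 2 to $\Pi^+$, and compare $S=[n+1]$ with $S=\{n+1\}$. The two transcript laws are within $2\gamma$, so the expected products of the signs differ by at most $4\gamma$. In both experiments the last record follows $P$, and the expected product is $1/(4r)$ times the expected risk under $P$. The weights are trained on $P$ in the first experiment and on $Q$ in the second. The risks thus differ by at most $16r\gamma$. ∎

## Appendix C: More Than Two Parties

Our lower bounds apply to more parties whenever they can be grouped into two coalitions that satisfy Definition 1. The simulation does not carry over, even with a generous query model. Let a *three-party query* choose one party and any $[-1,1]$-valued function $h$ of the other two parties' data. It returns $P[hv]$ within $\tau$ for **all** $[-1,1]$-valued functions $v$ of the chosen party's data.

**Theorem 6 (Three parties).** Let $p$ be even and $\epsilon\le1$. There is a testing problem with $p$ bits per party that a one-round $(\epsilon,0)$-DP broadcast protocol solves with probability $2/3$ from $O(\epsilon^{-6})$ records. Every algorithm that solves it with probability $2/3$ using $q$ three-party queries of tolerance $\tau$ has $q/\tau\ge2^{p/4}/18$.

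*Proof.* Put a nondegenerate alternating bilinear form on each of three copies of $\mathbb F_2^p$, and let $\omega$ denote their direct sum. Let $R=2^{3p/2}$. A subspace $V\subset\mathbb F_2^{3p}$ is Lagrangian if $|V|=R$ and $\omega$ vanishes on $V\times V$. The task is to distinguish the uniform distribution $Q$ from the uniform distribution $P_V$ on an unknown Lagrangian $V$.

*Protocol.* Pair up the records. For each pair $(z,z')$, each party evaluates its own summand of $\omega(z,z')$ and broadcasts the corresponding sign through randomized response. Put $\kappa=\tanh(\epsilon/2)$. The product of the three signs has mean $\kappa^3$ under $P_V$ and $\kappa^32^{-3p}$ under $Q$. So $O(\kappa^{-6})$ pairs suffice.

*Lower bound.* Draw $V$ uniformly among Lagrangian subspaces. By Witt's theorem, the isometry group is transitive on nonzero vectors and on ordered orthogonal pairs of distinct nonzero vectors. Counting gives, for distinct nonzero $z,z'$,
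$$\Pr[z\in V]=\theta:=\frac1{R+1},\qquad\Pr[z,z'\in V]=\frac{1+(-1)^{\omega(z,z')}}{(R+1)(R+2)}.$$

Fix a query. Write $z=(u,w)$, where $w\in\mathbb F_2^p$ belongs to the chosen party. Put $\Sigma=\sum_uh(u)$ and $X_w=\sum_uh(u)\mathbf 1[(u,w)\in V]$. Then
$$\max_v|(P_V-Q)[hv]|=\sum_w\Big|\frac{X_w}R-\frac\Sigma{R^2}\Big|.\tag{7}$$

For $w\neq0$ we have $\mathbb EX_w=\theta\Sigma$ and $\omega((u,w),(u',w))=\omega(u,u')$. The matrix $((-1)^{\omega(u,u')})_{u,u'}$ is a Hadamard matrix of norm $2^p$. Expanding the square and adding nonnegative diagonal terms,
$$\mathbb EX_w^2\le\theta4^p+\theta^2\big(\Sigma^2+2^p4^p\big),\qquad\text{so}\qquad\mathrm{Var}\,X_w\le2\cdot2^{p/2}.$$
The terms of (7) with $w\ne0$ thus have total expectation at most
$$2^p\Big(\frac{\sqrt2\,2^{p/4}}R+\frac{4^p}{R^3}\Big)=\sqrt2\,2^{-p/4}+\frac1R .$$
The term $w=0$ has expectation at most $(1+4^p\theta)/R+2^{-p}\le1/R+2\cdot2^{-p}$. So (7) has expectation at most $6\cdot2^{-p/4}$.

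Let the oracle answer according to $Q$ whenever this is valid. Fix the algorithm's coins and the queries that it makes under $Q$. By Markov's inequality, some answer on this path is invalid for $P_V$ with probability at most $6q2^{-p/4}/\tau$. Otherwise the two runs coincide. Success with probability $2/3$ in both cases requires this bound to be at least $1/3$. ∎
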